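# Two Games Are Easy, Four Are Hard: Limits of Cooperative Meta-Exploration in Multi-Agent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-exploration prepares one exploration strategy for a family of cooperative tasks and passes its data to an off-policy learner. Zhang, Liang, Wu and Fang motivate it with a joint Q function that fits additive effects freely and interactions under a Gaussian prior. We ask how many games one strategy can serve in this model. With $n$ agents, $U$ actions each and reward gap $\delta$, any two games can be served in a number of steps bounded independently of $n$. In contrast, for $\delta\le1/66$, four explicit games require $\Omega(U^n/\delta)$ steps from every fixed strategy, although a single observed reward reveals their optimum. We also determine the value of knowing a set that contains the optimum. For one candidate the cost is zero. For any two or more candidates and small $\delta$, it is $\Theta(U^n\min\{n,\sqrt{nU}\}/\delta)$, and uniform exploration attains this order.

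## 1 Introduction

In cooperative multi-agent reinforcement learning, visiting the best joint action does not ensure that it is learned. A joint Q function generalizes across joint actions, and it may rank an untried one above the best one observed.

Zhang et al. [1] quantify this effect in the two-agent climb game. For their regularized Q function, uniform exploration needs $\Omega(|\mathcal A|/\delta)$ steps, where $\mathcal A$ is the joint action space, and $\epsilon$-greedy exploration does no better. Exploring the diagonal, which contains the optima of a whole family of climb games, takes $O(1)$ steps. This motivates their method MESA, which learns exploration policies covering the high-reward joint actions of the training tasks.

When can one exploration strategy serve several games? We give the designer complete knowledge of the family and allow arbitrary correlation between agents. Only the identity of the test game is withheld. We obtain three answers.

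- **Four games can be exponentially hard** (Theorem 4.1). They require $\Omega(|\mathcal A|/\delta)$ steps from every fixed strategy, for every number of agents. The lower bounds in [1] concern particular strategies and two agents.
- **Two games are always easy** (Theorem 5.1). Their cost is bounded in terms of $U$ and $\delta$ alone, with no structural assumption on the rewards.
- **Two candidate optima are as hard as all of them** (Theorems 6.1 and 6.2). If the only prior knowledge is a set of at least two possible optima, the best strategy gains just a constant factor over uniform exploration.

The lower bounds describe what this learner needs. A different learner could compare two candidates directly. We do not settle the case of three games.

## 2 Related Work

The dependence of factorized Q functions on their data is well documented. Mahajan et al. [2] show that monotonic factorization can be suboptimal under uniform and $\epsilon$-greedy visitation. Wang et al. [3] compute the additive fit under product distributions and separate offline from on-policy training. Rashid et al. [4] and Wan et al. [5] recover optimal actions using weights or targets that depend on the game being learned. We optimize over all distributions, but require the same distribution for several games.

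Under misspecification, least squares can amplify uniform approximation error, and exponential sample lower bounds are known [6, 7]. Maran and Szepesvári [8] describe the amplification through the Lebesgue constant of the design. Those sample lower bounds hide the optimum among exponentially many alternatives. Our hard family has four members, and the Q function can represent each of them exactly. Machine teaching for linear learners [9] also designs data for a fixed learner, but its teacher knows the target.

Our proofs borrow several classical ideas. Section 6 uses Korovkin's principle that a positive operator fixing suitable test functions is the identity [10], together with Rudin's averaging of projections over a group [11]. Section 5 uses Kakutani's fixed-point theorem [12] and coupling by exponential clocks, as in [13].

## 3 Preliminaries

**Games.** Let $n,U\ge2$ and $\mathcal A=\{0,\dots,U-1\}^n$. A *game with gap $\delta$* is a reward $R:\mathcal A\to[0,1]$ equal to $1$ at one joint action, its optimum, and at most $1-\delta$ elsewhere. We write $\mathcal G(S,\delta)$ for all such games with optimum in $S\subseteq\mathcal A$. Let $V$ be the space of additive functions $x\mapsto\sum_i v_i(x_i)$.

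**Joint Q Function.** The learner fits $q=\ell+W$, where $\ell\in V$ is unpenalized and $W\in\mathbb R^{\mathcal A}$ has prior $\mathcal N(0,\sigma_w^2I)$. Prediction errors are modeled as Gaussian with variance $\sigma_e^2$. Exploration distributions $p_e^{(1)},\dots,p_e^{(T)}$ define the *design*

$$f=\lambda\sum_{t=1}^Tp_e^{(t)},\qquad \lambda=\sigma_w^2/\sigma_e^2.$$

The learner minimizes

$$\sum_x f(x)\big(\ell(x)+W(x)-R(x)\big)^2+\sum_xW(x)^2. \tag{1}$$

For $n=2$ this is the objective of [1, Section 4]. For larger $n$ we keep one interaction weight per joint action, so every game remains representable. The *budget* of a design is $|f|=\sum_xf(x)=\lambda T$. We treat $T$ as a real parameter, so any $f\ge0$ is allowed.

**Definition 3.1.** A design *solves* $R$ if, for every minimizer of (1), the optimum of $R$ is the unique maximizer of $q$. For a family $\mathcal G$, $\operatorname{cost}(\mathcal G)$ is the infimum of $|f|$ over designs that solve every game in $\mathcal G$.

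This is equivalent optimality in the sense of [1], with ties excluded. The lower bounds in Theorems 4.1, 6.1 and 6.2 also hold when ties are allowed.

**Spanning Designs.** A design is *spanning* if no nonzero additive function vanishes on its support. This is exactly when (1) has a unique minimizer, and any positive amount of uniform exploration ensures it.

The diagonal design of [1] is not spanning, but a small uniform component repairs this. By symmetry, the fit to a climb game tends to $(R(i,i)+R(j,j))/2$ as that component vanishes. The two-agent climb games therefore have cost zero.

## 4 A Motivating Example: Quadrant Games

Split $\mathcal A$ into four quadrants according to the first two agents:

| | $x_2<U/2$ | $x_2\ge U/2$ |
|---|---|---|
| $x_1<U/2$ | $C_4$ | $C_3$ |
| $x_1\ge U/2$ | $C_2$ | $C_1$ |

Let $a=(0,0,\dots,0)$, $b=(U-1,0,\dots,0)$ and $z=\mathbf 1_a-\mathbf 1_b$. For $\delta<1/2$, define

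$$R_j=\begin{cases}1-\delta+\delta z-(1-2\delta)\mathbf 1_{C_j},&j=1,2,\\[2pt] 1-\delta-\delta z-(1-2\delta)\mathbf 1_{C_j},&j=3,4.\end{cases}$$

These games have gap $\delta$. The first two have optimum $a$ and the others have optimum $b$, so the reward at $a$ identifies the optimum.

### 4.1 Exploration Challenge

**Theorem 4.1 (four games).** *For all $n,U\ge2$ and $0<\delta\le1/66$,*

$$\operatorname{cost}(\{R_1,R_2,R_3,R_4\})\ge\frac{|\mathcal A|}{300\,\delta}.$$

Up to additive functions, the four quadrant indicators are one interaction with different signs. An error in fitting it that is harmless in one game promotes a wrong joint action in another. The learner must therefore fit this interaction to accuracy $O(\delta)$ everywhere. The proof is in Appendix A.2.

The bound extends to sampled data. With a few more games, it also extends to every way of selecting a minimizer.

**Corollary 4.2 (samples and selection rules).** *Let $0<\delta\le1/66$.*

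1. *Draw $T<|\mathcal A|/(300\lambda\delta)$ joint actions from any joint law that does not depend on the game, and let $f$ be $\lambda$ times their counts. Then one of the four games is unsolved with probability at least $1/4$.*
2. *Suppose the learner selects one minimizer of (1), by any deterministic rule depending on $f$ and the rewards on its support. After adding at most $2nU$ fixed games to the family, the bound of Theorem 4.1 holds for every such rule.*

### 4.2 Structured Exploration

The *star* of a joint action consists of that action and all its unilateral deviations. Stars handle two special cases.

**Proposition 4.3 (star exploration).** *We have $\operatorname{cost}(\mathcal G(S,\delta))=0$ if $|S|=1$. The same holds if $\delta>1/2$ and $S$ consists of two joint actions that differ in one coordinate.*

Thus $\{R_1,R_2\}$ and $\{R_3,R_4\}$ each have cost zero, while their union has exponential cost. Mixing exploration policies that work separately can fail badly. The next section chooses a mixture according to the fits it produces.

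## 5 A Method for Two Games

**Theorem 5.1 (two games).** *Let $0<\delta<1$ and $k=\lceil2^{66}U^4\delta^{-16}\rceil$. If $n\ge Uk^2$, any two games with gap $\delta$ are solved by a common design of budget at most $4k$. Consequently, there is a constant $C(U,\delta)$ such that any two games with gap $\delta$ have cost at most $C(U,\delta)$, for every $n$.*

We have not optimized the constants. The result is an existence statement for objective (1), and it does not give an efficient algorithm.

In this section $R_1,R_2$ denote arbitrary games, with optima $a_1,a_2$. By Proposition 4.3 we may assume $a_1\ne a_2$. The design gives large weight to both optima. Most of its remaining weight goes next to the joint actions where the additive fits are highest.

### 5.1 Coordinating the Agents

Given marginals $p=(p_1,\dots,p_n)$, draw one vector $\xi$ uniformly from the probability simplex on $\{0,\dots,U-1\}$. Agent $i$ plays $\arg\max_u p_i(u)/\xi_u$. Call the resulting joint law $\mu[p]$.

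Since $\xi$ is a normalized vector of independent exponentials, agent $i$ has marginal $p_i$. The maximizer is almost surely unique, so $\mu[p]$ is continuous in $p$. The largest ratio is at least $1$, and hence

$$\Pr_{X\sim\mu[p]}\big(\exists i:\ p_i(X_i)<\varepsilon\big)\le\Pr\big(\min_u\xi_u<\varepsilon\big)\le U^2\varepsilon. \tag{2}$$

The purpose of the coupling is that (2) does not depend on $n$.

### 5.2 Choosing the Exploration Distribution

The parameters are a distribution $\theta$ on $\{1,2\}$ and two lists of marginals $p^1,p^2$. Draw $J\sim\theta$ and $X\sim\mu[p^J]$. Obtain $X'$ by switching one uniformly chosen agent to a uniformly chosen different action. The law $\nu$ of $X'$ satisfies $\nu(x)\le1/n$. Set

$$c(x)=\begin{cases}1-1/k,&x\in\{a_1,a_2\},\\ k\nu(x)+1/|\mathcal A|,&\text{otherwise},\end{cases}\qquad f=\frac{c}{1-c}. \tag{3}$$

Let $\ell_j$ be the additive part of the fit to $R_j$, and let $M_j=\max\ell_j$. We require two conditions:

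- **(F1)** For $j=1,2$, the law $\mu[p^j]$ is supported on maximizers of $\ell_j$.
- **(F2)** The distribution $\theta$ is supported on indices maximizing $M_j$.

Appendix A.5 shows that such parameters exist and that they force $M_1,M_2\le1-\delta/2$. The interaction weights then lift each optimum above its competitors.

## 6 Exploration with a Known Candidate Set

Suppose meta-training has found a set $S$ containing the optimum, and nothing else is known beyond the gap. Define

$$N=\mathbb E\,(n-1-UK)^+,\qquad K\sim\operatorname{Bin}(n,1/U).$$

Under uniform data, the additive fit of a $[0,1]$-valued reward can exceed $1$ by as much as $N$. With absolute constants, $N=\Theta(\min\{n,\sqrt{nU}\})$.

**Theorem 6.1 (candidate sets).** *Let $|S|\ge2$, $0<\delta<1/2$ and $\eta=\delta(1+\delta)/(1-2\delta)$. Then*

$$\operatorname{cost}(\mathcal G(S,\delta))\ge\frac{|\mathcal A|}{\eta}\max\left\{\frac{N-2-2\eta}{4},\ \frac{N-2\eta}{2n+2}\right\}.$$

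*Every uniform design of budget greater than $(2N+1)|\mathcal A|/\delta$ solves all games with gap $\delta$. In particular, for $\delta$ below an absolute constant,*

$$\operatorname{cost}(\mathcal G(S,\delta))=\Theta\!\left(\frac{U^n\min\{n,\sqrt{nU}\}}{\delta}\right)$$

*uniformly in $n$, $U$ and $S$.*

For every fixed $\delta<1/2$ the cost is exponential in $n$. By Proposition 4.3, the threshold $1/2$ cannot be raised. For small gaps we can also locate the leading constant.

**Theorem 6.2 (small gaps).** *Fix $n$, $U$ and $S$ with $|S|\ge2$. As $\delta\to0$,*

$$N|\mathcal A|-(n-1)-o(1)\ \le\ \delta\operatorname{cost}(\mathcal G(S,\delta))\ \le\ \Big(\sqrt{N|\mathcal A|}+\sqrt{(N+1)|S|}\Big)^2+o(1).$$

For large $\mathcal A$, the two sides agree to first order whenever $|S|=o(|\mathcal A|)$. Shrinking such a set to two points then brings no first-order gain. In this limit the gain over uniform exploration is at most $2+1/N$, which tends to $3$ for two agents with many actions.

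## 7 Conclusions

For the learner of [1], covering the possible optima is not sufficient for efficient meta-exploration. The data must also suppress overestimates elsewhere, in every game at once. This can always be done at bounded cost for two games, and it can take exponential cost for four.

Three games remain open. Our lower bounds assume unpenalized additive terms and exploration that does not react to test rewards. They do not cover pessimistic learners or the on-policy rollouts that the full MESA algorithm also uses.

# Appendix

## A Proofs

For a matrix $H$, we write $H_x$ for row $x$ and $H_x(B)=\sum_{y\in B}H_{xy}$. For a design $f$, put $c=f/(1+f)$ and $s=1/(1+f)$.

### A.1 Proof of the Lemma on the Learned Q Function

**Lemma A.1.** *A design that solves some game is spanning. For a spanning design, let $Q$ be the least-squares projection onto $V$ with weights $c$, and set*

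$$E=\operatorname{diag}(s)(I-Q),\qquad H=I-E,\qquad \Pi=\operatorname{diag}(f)E=\operatorname{diag}(c)(I-Q).$$

*Then $\ell=QR$, $W=\Pi R$ and $q=HR=cR+s\ell$. Both $E$ and $\Pi$ annihilate $V$, and $\Pi$ is symmetric with $0\preceq\Pi\preceq I$.*

*Proof.* If the design is not spanning, some nonconstant $v\in V$ vanishes on its support. Any multiple of $v$ can be added to a minimizer. Solving a game would then require its optimum to maximize both $v$ and $-v$, which is impossible.

For fixed $\ell$, minimizing (1) gives $W=c(R-\ell)$ and leaves $\sum_xc(x)(R(x)-\ell(x))^2$. This yields the formulas. Finally, $g^\top\Pi g'=\langle(I-Q)g,(I-Q)g'\rangle_c$, and $\|(I-Q)g\|_c^2\le\|g\|_c^2\le\|g\|_2^2$. ∎

### A.2 Proof for Theorem 4.1 (four games)

Let $f$ solve all four games. Write $\mathcal A_+=C_3\cup C_4$, $\mathcal A_-=C_1\cup C_2$, $h=Hz$ and $r=E\mathbf 1_{C_1}$. The union of two adjacent quadrants has an additive indicator, so

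$$E\mathbf 1_{C_2}=E\mathbf 1_{C_3}=-r,\qquad E\mathbf 1_{C_4}=r.$$

Compare $a$ with $x\in\mathcal A_+$ in games 1 and 2, and compare $b$ with $x\in\mathcal A_-$ in games 3 and 4. This gives

$$\begin{aligned}(1-2\delta)|r(x)-r(a)|&\le\delta\,(h(a)-h(x)),&&x\in\mathcal A_+,\\ (1-2\delta)|r(x)-r(b)|&\le\delta\,(h(x)-h(b)),&&x\in\mathcal A_-.\end{aligned} \tag{4}$$

*Bounding $h$.* Write $h=\ell+W$ with $\ell=Qz$ and $W=\Pi z$, so that $\|W\|_2\le\sqrt2$. Separate the first agent by writing $\ell(u,y)=\ell(u,0)+\psi(y)$. The right sides of (4) are nonnegative, so for all $y,y'$,

$$\psi(y)\le W(a)-W(0,y),\qquad \psi(y')\ge W(b)-W(U-1,y').$$

Hence $\max\psi-\min\psi\le2\|W\|_2<3$.

Each slice $\{x_1=u\}$ has positive weight because $f$ is spanning. By the normal equations, the $c$-weighted mean of $\ell$ on the slice equals that of $z$, and so lies in $[-1,1]$. Therefore $|\ell|\le4$ everywhere, and $|h|=|cz+s\ell|\le4$.

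*Bounding $r$.* Put $\tau=8\delta/(1-2\delta)\le1/8$. By (4), $r$ varies by at most $2\tau$ on each of $\mathcal A_\pm$. Also $\sum_{x\in\mathcal A_\pm}f(x)r(x)=\mathbf 1_{\mathcal A_\pm}^\top\Pi\mathbf 1_{C_1}=0$. Thus $|r|\le2\tau$ everywhere.

*Bounding the budget.* Let $\Gamma(g)=\bar g_1-\bar g_2-\bar g_3+\bar g_4$, where $\bar g_j$ is the uniform mean of $g$ on $C_j$. This functional annihilates $V$, and every quadrant has at least $|\mathcal A|/9$ points. Applying $\Gamma$ to $\mathbf 1_{C_1}=Q\mathbf 1_{C_1}+r+fr$ gives

$$1=\Gamma(r)+\Gamma(fr)\le4\tau+18\tau|f|/|\mathcal A|.$$

So $|f|\ge|\mathcal A|/(36\tau)\ge|\mathcal A|/(297\delta)$. ∎

### A.3 Proof for Corollary 4.2 (samples and selection rules)

By Theorem 4.1, every realization of the counts leaves at least one game unsolved. This proves part 1.

For part 2, let $S_0$ be the union of the stars of $(0,\dots,0)$ and $(1,\dots,1)$, and add the games $\mathbf 1_x$ for $x\in S_0$. If two points of $S_0$ are unvisited, their games give identical data, and the rule fails on one of them. A successful design therefore misses at most one point of $S_0$.

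The set $S_0$ remains spanning after any one deletion. For $n\ge3$, the two stars are disjoint and each is spanning. For $n=2$, view joint actions as edges of $K_{U,U}$. A set is spanning when its edges connect all vertices, and $S_0$ does so without a bridge. The minimizer is therefore unique, and Theorem 4.1 applies. ∎

### A.4 Proof for Proposition 4.3 (star exploration)

For $S=\{a\}$, put any positive weights on the star of $a$. A unique additive function interpolates the data, so $W=0$. Every unilateral deviation has a negative increment, so $a$ is the unique maximizer.

Now let $S=\{a,b\}$, with $a$ and $b$ differing in the first coordinate. Let $f_0$ give weight $1$ to $a,b$ and weight $\varepsilon$ to the other points of their stars. Consider the additive least-squares fit with weights $f_0$. Its loss is $O(\varepsilon)$, so its values at $a,b$ tend to the rewards as $\varepsilon\to0$, uniformly over games. The remaining deviations of agent 1 are interpolated.

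Each increment for another agent appears in exactly two terms of the loss, at deviations $a'$ and $b'$. It therefore tends to

$$\tfrac12\big(R(a')+R(b')-R(a)-R(b)\big)\le\tfrac12(1-2\delta)<0.$$

For small $\varepsilon$, this fit selects the optimum with a margin that is uniform over games. As $t\to0$, the matrix $H$ of the design $tf_0$ tends to this least-squares projection. So $tf_0$ solves the family for all small $t$. ∎

### A.5 Proof for Theorem 5.1 (two games)

*The design.* Since $n\ge Uk^2$, we have $k\nu+1/|\mathcal A|\le1/2$. Thus (3) is a valid design, with $|f|\le2(k+1)+2(k-1)=4k$. Moreover,

$$c=k\nu+\rho,\qquad\rho\ge1/|\mathcal A|,\qquad\sum_x\rho(x)\le3.$$

The fits depend continuously on $(\theta,p^1,p^2)$, which ranges over a product of simplices. For given fits, the parameters satisfying (F1) and (F2) form a product of faces, because the fits are additive. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem, such a correspondence on a compact convex set has a fixed point. Fix one.

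*An approximate normal equation.* Put $e_j=\ell_j-R_j$. By Pythagoras,

$$\sum_xc\,(\ell_j-\tfrac12)^2+\sum_xc\,e_j^2=\sum_xc\,(R_j-\tfrac12)^2\le\frac{k+3}{4}\le\frac k2. \tag{5}$$

Write $\|\cdot\|$ for the $L^2$ norm of a random variable, and $\operatorname{osc}$ for maximum minus minimum. Every additive function $g=\sum_ig_i$ satisfies

$$\|g(X)-g(X')\|^2\le\frac1n\sum_i\operatorname{osc}(g_i)^2\le\frac{2U}{n}\operatorname{Var}_{\rm unif}(g). \tag{6}$$

Since $c\ge1/|\mathcal A|$ and $c\ge k\nu$, equations (5) and (6) give

$$\|\ell_j(X)-\ell_j(X')\|\le k^{-1/2},\qquad\|e_j(X')\|\le1,\qquad\|\ell_j(X)-\tfrac12\|\le2^{-1/2}+k^{-1/2}\le1. \tag{7}$$

Define $Y_j=\ell_j(X)-\min\{R_j(X'),1-\delta\}$. Then $\|Y_j\|\le2$ and $\mathbb E|Y_j-e_j(X')|\le k^{-1/2}+1/n$.

Let $v\in V$ take values in $[0,L]$. Then $\sum_i\operatorname{osc}(v_i)\le L$, so (6) gives $\|v(X)-v(X')\|\le L/\sqrt n$. The normal equation $\sum c\,e_jv=0$, Cauchy–Schwarz and (5) give

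$$\big|\mathbb E[e_j(X')v(X')]\big|=\frac1k\Big|\sum_x\rho\,e_jv\Big|\le L\sqrt{\frac3{2k}}.$$

Combining these estimates,

$$\big|\mathbb E[Y_jv(X)]\big|\le L\left(\frac1{\sqrt k}+\frac1n+\frac1{\sqrt n}+\sqrt{\frac3{2k}}\right)\le\frac{4L}{\sqrt k}. \tag{8}$$

*The additive fits stay low.* Suppose $M=\max\{M_1,M_2\}>1-\delta/2$. By (F1) and (F2), $Y_j\ge\delta/2$ almost surely on $\{J=j\}$. Without loss of generality $\theta_1\ge1/2$. Then $M_1=M$, and (7) gives $M\le2$.

Write $D=M-\ell_1=\sum_id_i(x_i)$ with every $d_i\ge0$. We have $D(X)=0$ on $\{J=1\}$, and $\mathbb ED(X)\le3$ by (7). Let $F$ be the event $\{D(X)>\delta/4\}$, which is contained in $\{J=2\}$. Outside $F$ we have $Y_1\ge0$. Taking $v=1$ in (8),

$$4/\sqrt k\ge\mathbb EY_1\ge\delta/4-2\sqrt{\Pr(F)}.$$

Since $4/\sqrt k\le\delta/8$, it follows that $\theta_2\ge\Pr(F)\ge\gamma:=\delta^2/256$.

Set $\varepsilon=\gamma/(2U^2)$ and use the additive test function

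$$v(x)=\sum_id_i(x_i)\,\mathbf 1\big[p^2_i(x_i)\ge\varepsilon\big].$$

It satisfies

$$0\le v\le\varepsilon^{-1}\sum_{i,u}p_i^2(u)d_i(u)=\varepsilon^{-1}\mathbb E[D(X)\mid J=2]\le6U^2/\gamma^2.$$

On $\{J=1\}$ we have $v(X)=0$. On $\{J=2\}$, inequality (2) gives $v(X)=D(X)$ outside an event of probability at most $\gamma/2$. Hence

$$\mathbb E[Y_2v(X)]\ge\frac\delta2\cdot\frac\delta4\cdot\frac\gamma2.$$

With (8), this gives $\sqrt k\le384U^2/(\delta^2\gamma^3)<2^{33}U^2\delta^{-8}$, contradicting the choice of $k$. So $M\le1-\delta/2$.

*Conclusion.* For $x\ne a_j$, the learned value $q_j(x)$ is a convex combination of $R_j(x)$ and $\ell_j(x)$, so it is at most $1-\delta/2$. By (5), $|e_j(a_j)|\le\sqrt k$. Therefore

$$q_j(a_j)=1+e_j(a_j)/k\ge1-k^{-1/2}>1-\delta/2,$$

and both games are solved. For $n<Uk^2$, the uniform bound in Appendix A.6, which holds for every gap, is bounded in terms of $U$ and $\delta$. ∎

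### A.6 Proof for Theorem 6.1 (candidate sets)

The first step shows that two candidates force the rows of $H$ to be almost nonnegative, up to a common shift.

**Lemma A.2.** *Under the assumptions of Theorem 6.1, let $f$ solve $\mathcal G(S,\delta)$. There is $a\in S$ such that, for every $x$ and every $B\subseteq\mathcal A\setminus\{x\}$,*

$$E_x(B)\le E_a(B)+2\eta. \tag{9}$$

*If also $a\notin B$, then $2\eta$ can be replaced by $\eta$.*

*Proof.* Take distinct $a,b\in S$. Put $m_x=H_{aa}-H_{xa}$, $m'_x=H_{bb}-H_{xb}$ and $\delta'=\delta/(1-\delta)$.

We claim that $\min\{m_b,m'_a\}\le1$. Otherwise columns $a$ and $b$ of $H$ are nonzero, so $f(a),f(b)>0$. We would also have $E_{ba}>E_{aa}\ge0$ and $E_{ab}>E_{bb}\ge0$. Then $\Pi_{ab}\Pi_{ba}>\Pi_{aa}\Pi_{bb}$, contradicting $\Pi\succeq0$. Name the two points so that $m_b\le1$.

For $B\not\ni a$, the reward $(1-\delta)(1-\mathbf 1_B)+\delta\mathbf 1_a$ belongs to $\mathcal G(S,\delta)$. Solving it requires

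$$H_a(B)-H_x(B)\le\delta'm_x\qquad\text{for all }x. \tag{10}$$

Taking $B=\{b\}$, and then exchanging the roles of $a$ and $b$, gives

$$m'_x\le m'_a+\delta'm_x,\qquad m_x\le m_b+\delta'm'_x.$$

Next take $x=b$ and $B=\mathcal A\setminus\{a,b\}$. Since the rows of $H$ sum to one, (10) becomes $m'_a-m_b\le\delta'm_b$. Thus $m'_a\le1/(1-\delta)$. Combining these inequalities,

$$m_x\le\frac{1+\delta'/(1-\delta)}{1-\delta'^2}=\frac{1-\delta+\delta^2}{1-2\delta}=1+\eta.$$

For $\delta<1/2$ we have $\delta'(1+\eta)\le\eta$, so (10) proves the claim when $a,x\notin B$. For $x\ne a$, adding $a$ to $B$ contributes $E_{xa}-E_{aa}=m_x-1\le\eta$. The case $x=a$ is trivial. ∎

*Averaging.* The projection onto $V$ under uniform weights is

$$P_{xy}=\big(1-n+U\,\#\{i:x_i=y_i\}\big)/|\mathcal A|.$$

Let $Z_x=\{y:P_{xy}<0\}$. Then $x\notin Z_x$ and $P_x(Z_x)=-N$.

The matrix $Z$ with entries $\mathbf 1[y\in Z_x]$ is symmetric. It commutes with $P$, since both are convolutions on $\mathbb Z_U^n$. Using $PQ=Q$ and $QP=P$,

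$$\operatorname{tr}(QZ)=\operatorname{tr}(QZP)=\operatorname{tr}(QPZ)=\operatorname{tr}(PZ)=-N|\mathcal A|.$$

Equivalently, $\sum_x(1+f(x))E_x(Z_x)=N|\mathcal A|$.

Every point lies in equally many sets $Z_x$, and $E_a(\mathcal A)=0$, so $\sum_xE_a(Z_x)=0$. By (9), $\sum_xE_x(Z_x)\le2\eta|\mathcal A|$. Let $\kappa$ be the positive mass of $E_a$, which equals its negative mass. We obtain

$$(N-2\eta)|\mathcal A|\le\sum_xf(x)E_x(Z_x),\qquad E_x(Z_x)\le\kappa+2\eta. \tag{11}$$

We now bound $\kappa$ in two ways. Both use $\sum_xf(x)E_x=\mathbf 1^\top\Pi=0$.

*First bound.* The signed measure $\Delta_x=E_x-E_a$ annihilates $V$, and its positive mass outside $x$ is at most $2\eta$. Hamming distance from $x$ is additive. Testing against it shows that the negative mass outside $x$ is at most $2n\eta$. If $\Delta_x(\{x\})<0$, the total negative mass equals the positive mass outside $x$. So in either case the total negative mass is at most $2n\eta$.

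Since $-E_a=\sum_xf(x)\Delta_x/|f|$, we conclude that

$$\kappa\le2n\eta,\qquad\|E_x\|_1\le8n\eta\quad\text{for all }x. \tag{12}$$

With (11), this gives $(N-2\eta)|\mathcal A|\le(2n+2)\eta|f|$.

*Second bound.* Let $B=\{y:E_{ay}<0\}$, and let $x^*$ maximize $f$. Then

$$\sum_xf(x)E_x(B\setminus\{x\})=-\sum_{x\in B}\Pi_{xx}\ge-|\mathcal A|,$$

$$\sum_xf(x)E_a(B\setminus\{x\})=\sum_{y\in B}(|f|-f(y))E_{ay}\le-(|f|-f(x^*))\kappa.$$

By (9), $(|f|-f(x^*))\kappa\le|\mathcal A|+2\eta|f|$. The terms $x\ne x^*$ in (11) therefore sum to at most $|\mathcal A|+4\eta|f|$. The remaining term is $\Pi_{x^*}(Z_{x^*})\le\sqrt{|\mathcal A|}\le|\mathcal A|$. Hence $(N-2-2\eta)|\mathcal A|\le4\eta|f|$.

*Uniform exploration.* If $f$ is constant, then $q=cR+sPR$, and $PR$ takes values in $[-N,1+N]$. The optimum leads every other joint action by at least $c\delta-s(2N+1)$. This is positive when $f(x)=c/s>(2N+1)/\delta$.

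*The order of $N$.* Let $Y=n-UK$ and $\sigma^2=\mathbb EY^2=n(U-1)$. Since $\mathbb EY=0$, we have $N=\mathbb E(Y-1)^+\le\min\{n,\sigma/2\}$.

If $U\ge n$, then $N\ge(n-1)(1-1/U)^n\ge(n-1)/4$. If $U<n$, then $\mathbb EY^4\le3\sigma^4+(U-1)^2\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma/2$, and so $N\ge\sigma/4-1$. Only finitely many pairs $(n,U)$ have $\sigma<8$, and $N>0$ for each of them. Thus $N=\Theta(\min\{n,\sqrt{nU}\})$.

For the final assertion of the theorem, use the second bound when $N\ge5$. When $N<5$, the number of agents is bounded by an absolute constant, and the first bound suffices. ∎

### A.7 Proof for Theorem 6.2 (small gaps)

*Lower bound.* Take solving designs along any sequence $\delta\to0$. By (12), $E\to0$.

We claim that $s\to0$. Otherwise, pass to a subsequence on which $s$ converges and some $s(x)$ has a positive limit. Row $y$ of $I-Q$ tends to zero whenever $\lim s(y)>0$. For any other $y$ we have $c(y)\to1$, and the symmetry of $\Pi$ gives

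$$(I-Q)_{yx}=\frac{c(x)}{c(y)}(I-Q)_{xy}\to0.$$

So $Q\mathbf 1_x\to\mathbf 1_x$. This puts $\mathbf 1_x$ in $V$, which is false for $n\ge2$.

Hence $c\to1$ and $Q\to P$. Since $P_{xa}\ge-(n-1)/|\mathcal A|$, Lemma A.2 gives

$$s(x)\Big(N-\frac{n-1}{|\mathcal A|}-o(1)\Big)\le E_x(Z_x\setminus\{a\})\le E_a(Z_x\setminus\{a\})+\eta.$$

Sum over $x$ and use $\sum_xE_a(Z_x\setminus\{a\})=-|Z_a|E_{aa}\le0$. By Cauchy–Schwarz,

$$|f|+|\mathcal A|=\sum_x\frac1{s(x)}\ge\frac{|\mathcal A|^2}{\sum_xs(x)}\ge\frac{N|\mathcal A|-(n-1)-o(1)}{\eta}.$$

Since $\eta/\delta\to1$, the lower bound follows.

*Upper bound.* Fix $0<t_1\le t_0$ with $Nt_0+(N+1)t_1<1$. Choose the design with $s=\delta t_1$ on $S$ and $s=\delta t_0$ elsewhere. Again $Q\to P$. Uniformly over games with optimum $a\in S$ and over $x\ne a$,

$$q(a)\ge1-\delta t_1(N+1+o(1)),\qquad q(x)\le1-\delta+\delta t_0(N+o(1)).$$

For small $\delta$ the design therefore solves the family, with $\delta|f|\le|\mathcal A|/t_0+|S|/t_1$. Take $t_0:t_1=\sqrt{|\mathcal A|/N}:\sqrt{|S|/(N+1)}$ and let $Nt_0+(N+1)t_1$ increase to $1$. This gives the stated bound. ∎
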